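# Exact lower bounds on Winsorized and truncated exponential moments under moment conditions of arbitrarily high order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge1$ and $c>0$, we find the minima of the exponential moments $\mathsf Ee^{c\min(y,X)}$ and, for $y>0$, $\mathsf Ee^{cX\mathrm I\{X<y\}}$, given the first $2n-1$ moments of $X$ and an upper bound on $\mathsf E\psi(X)$. Here $\psi^{(2n-1)}$ is continuous and increases strictly from $-\infty$ to $\infty$; an example is $\psi(x)=|x|^r$ with $r>2n-1$. Each minimizer is unique and takes at most $n+1$ values. The case $n=1$, $\psi(x)=x^2$ is due to Pinelis. For zero mean and $y>0$, we show that the Winsorization bound stays away from $0$ uniformly in $c$ if and only if $\psi$ grows at least as fast as $x\ln x$ at $+\infty$. For Winsorization, $n+1$ values still suffice under any number of upper bounds on $2n$-convex moments.

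## 1. Introduction

Exponential tilting reweights the law of a random variable (r.v.) $X$ by $e^{cX}/\mathsf Ee^{cX}$, with $c>0$. In large deviation estimates and nonuniform Berry–Esseen bounds, the right tail of $X$ is often too heavy for this. The exponent is then cut at a level $y$ by one of the maps
$$W_y(x):=\min(y,x),\qquad T_y(x):=x\,\mathrm I\{x<y\},$$
called Winsorization and truncation. To control the tilted law, one needs a lower bound on its normalizing constant.

Pinelis [10] found the exact lower bounds on $\mathsf Ee^{cW_y(X)}$ and $\mathsf Ee^{cT_y(X)}$ for $y>0$ under the conditions $\mathsf EX\ge0$ and $\mathsf EX^2\le\sigma^2$. For Winsorization he also found the exact bound over all $c>0$, which is positive. His extremal laws have two atoms. These bounds require a finite variance, and they cannot use any information beyond it.

This paper removes both restrictions. The variance condition is replaced by any odd number $2n-1$ of prescribed moments, together with a bound on one moment of higher growth. For $n=1$ this covers infinite variance, and for zero mean and $y>0$ it identifies $x\ln x$ as the weakest growth that gives a positive bound for all $c$ at once. For $n\ge2$ and zero mean, that bound no longer tends to $0$ as $y\downarrow0$.

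When $n\ge2$, an extremal law can have several atoms on one side of $y$, so the convexity argument of [10] does not apply. It is replaced by a sign rule for divided differences (Lemma 3.1).

## 2. Results

Fix an integer $n\ge1$. A function $g\colon\mathbb R\to\mathbb R$ is *$2n$-convex* if $g\in C^{2n-2}$ and $g^{(2n-2)}$ is convex. Call it *admissible* if $g\in C^{2n-1}$ and $g^{(2n-1)}$ increases strictly from $-\infty$ to $\infty$.

Fix real numbers $m_0=1,m_1,\dots,m_{2n-1}$ such that the matrix $(m_{i+j})_{i,j=0}^{n-1}$ is positive definite. They determine the monic orthogonal polynomials $\pi_0,\dots,\pi_n$. They also determine the Gauss quadrature: a r.v. $Z$ with these moments whose values are the zeros $\xi_1<\dots<\xi_n$ of $\pi_n$ (see [13]). Put
$$h:=\mathsf E\pi_{n-1}(Z)^2,\qquad \Gamma_0:=0,\qquad\Gamma_k:=\mathsf P(Z\le\xi_k).$$

Fix an admissible $\psi$ and a real $\beta>\beta_0:=\mathsf E\psi(Z)$. Let $\mathcal X$ be the class of r.v.'s $X$ with
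$$\mathsf EX^j=m_j\quad(1\le j\le2n-1),\qquad\mathsf E\psi(X)\le\beta.$$
The assumptions on the matrix and on $\beta$ exclude only cases in which $\mathcal X$ contains at most one law.

For $s>0$ and $t\in\mathbb R$, let $x_0<\dots<x_n$ be the zeros of
$$q_{s,t}(x):=(x-t)\pi_n(x)-s\pi_{n-1}(x).$$
Let $Y_{s,t}$ take the value $x_j$ with probability
$$w_j:=\frac{sh}{\pi_n(x_j)\,q_{s,t}'(x_j)}.$$
By the three-term recurrence, these are exactly the laws with $n+1$ atoms and moments $m_1,\dots,m_{2n-1}$.

### 2.1. Winsorization

The bounds are expressed through the objects constructed in the next proposition. All proofs are in Section 3.

**Proposition 2.1.**

(I) *For each $t\in\mathbb R$, the equation $\mathsf E\psi(Y_{s,t})=\beta$ has a unique root $s=s(t)>0$. Write $Y_t:=Y_{s(t),t}$.*

(II) *For $1\le k\le n$ and $p\in(\Gamma_{k-1},\Gamma_k)$, there is a unique $t$ for which the $k$ smallest values of $Y_t$ have total probability $p$. Put $X_p:=Y_t$. For $p=\Gamma_k$ with $1\le k<n$, put $X_p:=Z$.*

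*In either case, call the $k$ smallest values of $X_p$ lower and the others upper. Let $u_p$ be the largest lower value and $v_p$ the smallest upper value. Then $v_p$ is continuous on $(0,1)$ and tends to $\infty$ as $p\uparrow1$.*

(III) *Let $c>0$ and $f(x):=e^{cx}$. Consider the following linear system for a polynomial $R$ of degree at most $2n-1$ and real numbers $\lambda,K$, where $G:=R-\lambda\psi$:*
$$\begin{aligned}&G=f,\quad G'=f'&&\text{at the lower values of }X_p,\\&G=K,\quad G'=0&&\text{at the upper values of }X_p.\end{aligned}\tag{2.1}$$
*If $X_p=Z$, require also that $\lambda=0$ and $\deg R\le2n-2$. The system has a unique solution. The number $K=:K_c(p)$ increases strictly and continuously from $0$ to $\infty$ as $p$ runs over $(0,1)$.*

For $c>0$ and $y\in\mathbb R$, we can therefore define $p_{c,y}$ as the unique root of
$$K_c(p)=e^{cy}.\tag{2.2}$$

**Theorem 2.2.** *Let $c>0$, $y\in\mathbb R$ and $p=p_{c,y}$. For every $X\in\mathcal X$,*
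$$\mathsf Ee^{cW_y(X)}\ge L_{c,y}:=\mathsf Ee^{cW_y(X_p)},$$
*with equality if and only if $X$ has the law of $X_p$. If $n=1$, $m_1=0$ and $\psi'(0)\ge0$, the same holds with the condition $\mathsf EX=0$ relaxed to $\mathsf EX\ge0$.*

For $\psi(x)=x^{2n}$ the construction is explicit. Then $s(t)=(\beta-\beta_0)/h$ for all $t$, and
$$K_c(p)=\frac{(f\rho)[S]}{\rho[S]},\qquad\rho(x):=\prod_{v\text{ upper}}(v-x)^{-2},\tag{2.3}$$
where $[S]$ denotes the divided difference at the lower values, each taken twice.

For $a,b>0$, let $X_{a,b}$ be the zero-mean r.v. with values $-a$ and $b$. If $n=1$, $m_1=0$ and $\psi(x)=|x|^r$ with $r>1$, then each $X_p$ is some $X_{a,b}$, and
$$K_c(p)=e^{-ca}\big(1+cD(a,b)\big),\qquad D(a,b):=\frac{a^r+rab^{r-1}+(r-1)b^r}{r(a^{r-1}+b^{r-1})}.\tag{2.4}$$

Next we minimize over $c$. Put
$$L_y:=\inf_{c>0}L_{c,y},\qquad\varphi(x):=(x\ln x-x+1)\,\mathrm I\{x>1\}.$$

**Theorem 2.3.** *Let $y>0$.*

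(I) *For every integrable $X$ with $\mathsf EX\ge0$ and every $c>0$,*
$$\mathsf Ee^{cW_y(X)}\ge\exp\{-\mathsf E\varphi(X/y)\}.$$
*This statement becomes false if $\varphi$ is lowered at any one point of $(1,\infty)$.*

(II) *Let $m_1=0$. Then $L_y>0$ if and only if*
$$\liminf_{x\to\infty}\frac{\psi(x)}{x\ln x}>0.$$
*If this ratio tends to $\infty$, as it does whenever $n\ge2$, then $L_y=L_{c,y}$ for some $c>0$. Every such $c$ satisfies $\mathsf E\,W_y(X_p)e^{cW_y(X_p)}=0$ with $p=p_{c,y}$.*

(III) *Let $n=1$, $m_1=0$, $y=1$ and $\psi(x)=|x|^r$ with $r>1$. The system*
$$\mathsf E|X_{a,b}|^r=\beta,\qquad(1+a)\frac{b-1}{\ln b}=D(a,b)\tag{2.5}$$
*has a unique solution with $a>0$ and $b>1$. The minimizing $c$ is unique, and*
$$c=\frac{\ln b}{1+a},\qquad L_1=\frac{1+a}{a+b}\,b^{1/(1+a)}.$$

In (III), any other level $y>0$ is handled by rescaling. For $r=2$ one has $D=(a+b)/2$, and Theorems 2.2 and 2.3(III) together give the main theorem of [10].

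The effect of higher moments is visible at both ends of the range of $y$.

**Proposition 2.4.** *Let $n\ge2$, $m_1=0$ and $\psi(x)=|x|^r$ with $r>2n-1$. Put $C_r:=(r-1)^{r-1}/r^r$. Then*
$$1-L_y\sim\frac{C_r^2(\beta-\beta_0)^2}{2m_2}\,y^{2-2r}\quad\text{as }y\to\infty,$$
$$L_y\to\inf_{X\in\mathcal X}\mathsf P(X\ge0)>0\quad\text{as }y\downarrow0.$$

The next theorem treats all $2n$-convex constraints and all $c$ simultaneously.

**Theorem 2.5.** *Let $X$ be any r.v. with $\mathsf E|X|^{2n-1}<\infty$, and let $y\in\mathbb R$. There is a r.v. $Y$ with at most $n+1$ values such that*
$$\begin{aligned}\mathsf EY^j&=\mathsf EX^j&&\text{for }1\le j\le2n-1,\\\mathsf Eg(Y)&\le\mathsf Eg(X)&&\text{for every }2n\text{-convex }g,\\\mathsf Ee^{cW_y(Y)}&\le\mathsf Ee^{cW_y(X)}&&\text{for every }c>0.\end{aligned}$$
*The number $n+1$ cannot be reduced.*

### 2.2. Truncation

For $c>0$ and $y>0$, put
$$p_0:=p_{c,0},\qquad p_1:=\min\{p\in[p_0,1):v_p\ge y\}.$$
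The minimum exists by Proposition 2.1(II).

**Theorem 2.6.** *For $c>0$, $y>0$ and every $X\in\mathcal X$,*
$$\mathsf Ee^{cT_y(X)}\ge\mathsf Ee^{cT_y(X_{p_1})},$$
*with equality if and only if $X$ has the law of $X_{p_1}$.*

### 2.3. Discussion and comparison

Suppose that $\mathsf EX=\mathsf EX^3=0$, $\mathsf EX^2=1$ and $\mathsf EX^4\le3$. Then $X_{5/6}$ takes the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. By (2.3),
$$K_c(5/6)=\tfrac13\big(4u+(u+3)e^{-u}\big),\qquad u=c\sqrt3.$$
For $c=1$ this corresponds to $y=0.951\ldots$. The exact bounds compare as follows.

| | Two moments [10] | Four moments |
|---|---|---|
| $L_{c,y}$ at $c=1$, $y=0.951\ldots$ | $0.88\ldots$ | $1.127\ldots$ |
| $1-L_y$ as $y\to\infty$ | $\sim0.16\ldots\,y^{-2}$ | $\sim\frac{729}{32768}\,y^{-6}$ |
| $\lim_{y\downarrow0}L_y$ | $0$ | positive |

More generally, take $\psi(x)=x^{2n}$, and take the $m_j$ and $\beta$ from a r.v. $X$ with infinite support whose law is determined by its moments. The classes $\mathcal X$ decrease with $n$. By the method of moments, $L_{c,y}$ then increases to $\mathsf Ee^{cW_y(X)}$ as $n\to\infty$.

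If $y\le v_{p_0}$, the bound in Theorem 2.6 equals $L_{c,0}$. In that range, the worst case for truncation at $y$ is the same as for Winsorization at $0$.

General finite-support theorems reduce our problem to laws with $2n+1$ atoms, and they need one more atom for each further constraint. Theorem 2.5 leaves only $Z$ and the two-parameter family $Y_{s,t}$, however many $2n$-convex constraints are imposed. These may include bounds on the support, through $(x-b)_+^{2n-1}$ and $(a-x)_+^{2n-1}$. Since $|x|^3$ is $4$-convex, three-point laws also suffice for the Berry–Esseen data $\mathsf EX=0$, $\mathsf EX^2=\sigma^2$, $\mathsf E|X|^3\le\beta$.

For several constraints we obtain this reduction, but not a single equation like (2.2). Uniqueness of the minimizing $c$ is claimed only in Theorem 2.3(III).

The closest earlier work is [10], whose use of a tangent minorant we follow. The case $n=1$ of Theorem 2.5 is the conditioning argument noted there. The sequel [11] bounds the tilted mean, again from two moments.

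The laws $Y_{s,t}$, and the pairing of quadrature rules with one-sided interpolants, are classical [1, 7, 9]. In particular, Lemma 3.1 is akin to the proof of the Possé–Markov–Stieltjes inequalities [3, Ch. I]. In those inequalities a node is placed at the cut. Here the cut falls between two nodes and is determined by them. The $2n$-convex stochastic order is studied in [2].

For the piecewise linear function $\min(y,x)$, exact bounds are known from two moments [12] and from up to four moments [5, 6]. Problems with a mean and one power or convex moment are treated in [4, 8]. The proof of Theorem 2.3(I) uses the standard change of measure behind the Gibbs variational principle.

## 3. Proofs

We use four standard facts; see [7, 13].

**(a)** The divided difference $g[z_0,\dots,z_m]$ is an average of $g^{(m)}/m!$ when $g\in C^m$. It is positive if $g\in C^{m-1}$, the function $g^{(m-1)}$ is strictly increasing, and the nodes are not all equal. For distinct nodes it equals $\sum_ig(z_i)/\prod_{j\ne i}(z_i-z_j)$.

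**(b)** (Markov.) A $2n$-convex $g$ lies above a polynomial of degree at most $2n-1$ that agrees with it at $\xi_1,\dots,\xi_n$. Hence $\mathsf Eg(X)\ge\mathsf Eg(Z)$ whenever $X$ has moments $m_1,\dots,m_{2n-1}$.

**(c)** Admissibility gives $\psi(x)/|x|^{2n-1}\to\infty$ as $|x|\to\infty$. So $|X|^{2n-1}$ is uniformly integrable over $\mathcal X$, and the laws in $\mathcal X$ form a weakly compact set. The only one of them with at most $n$ atoms is that of $Z$.

**(d)** The zeros interlace: $x_0<\xi_1<x_1<\dots<\xi_n<x_n$. Since $t=\sum x_j-\sum\xi_i$, it follows that $x_0<t<x_n$. Christoffel's formula $\mathsf P(Z=\xi_i)=h/(\pi_{n-1}(\xi_i)\pi_n'(\xi_i))$ and (a) give, for any $g$,
$$\mathsf Eg(Y_{s,t})-\mathsf Eg(Z)=sh\,g[\xi_1,\dots,\xi_n,x_0,\dots,x_n].\tag{3.1}$$
In particular, $\mathsf E\pi_n(Y_{s,t})^2=sh$.

Throughout, $f(x)=e^{cx}$ with $c>0$.

**Lemma 3.1.** *Take any $x_0<\dots<x_n$ and $1\le k\le n$. Call $x_0,\dots,x_{k-1}$ lower and the other nodes upper. Then system (2.1) at these nodes has a unique solution, and*
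$$\lambda>0,\qquad f(x_{k-1})<K<f(x_k).$$
*Moreover, $G\le f$ on $\mathbb R$, with equality only at the lower nodes, and $G\le K$ on $\mathbb R$, with equality only at the upper nodes.*

*Proof.* For any set $N$ of $2n$ points, (a) gives
$$G'[N]=-\lambda\,\psi'[N],\qquad\psi'[N]>0.\tag{3.2}$$
The system has $2n+2$ equations and $2n+2$ unknowns. In the homogeneous system, $G'$ vanishes at the $n+1$ nodes and, by Rolle's theorem, at $n-1$ further points. Then (3.2) gives $\lambda=0$. Hence $R'=0$, and so $R=0$ and $K=0$. This proves unique solvability.

Let $U$ consist of the lower nodes and one zero of $f'-G'$ between each two consecutive ones. Let $V$ consist of the upper nodes and one zero of $G'$ between each two consecutive ones. Then $|U|=2k-1$ and $|V|=2(n-k)+1$.

Suppose that a set $A$ lies strictly to the left of a set $B$, with $|A|+|B|=2n$. Let $\Delta(A,B)$ be the divided difference of the data equal to $f'$ on $A$ and to $0$ on $B$. It is $0$ if $A$ is empty. Otherwise
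$$\Delta(A,B)=(-1)^{|B|}\Big(f'(x)\prod_{b\in B}\frac1{b-x}\Big)[A].$$
To the left of $B$, the function in parentheses and all its derivatives are positive. So $\Delta(A,B)$ has the sign $(-1)^{|B|}$.

In particular, $G'[U\cup V]=\Delta(U,V)<0$. By (3.2), $\lambda>0$ and $G'[N]<0$ for every $N$.

Take $x<x_k$ with $x\notin U$, and put $A=U\cup\{x\}$, $B=V\setminus\{x_n\}$. Since $|B|$ is even,
$$0<\Delta(A,B)-G'[A\cup B]=\frac{f'(x)-G'(x)}{\prod_{u\in U}(x-u)\prod_{b\in B}(x-b)},$$
and the product over $B$ is positive. Thus $(f-G)'$ has the sign of $\prod_{u\in U}(x-u)$. On $(-\infty,x_k]$, the function $f-G$ is therefore alternately strictly decreasing and strictly increasing, with its local minima at the lower nodes. It vanishes there, so it is positive elsewhere on $(-\infty,x_k]$.

Now take $x>x_{k-1}$ with $x\notin V$, and put $A=U\setminus\{x_0\}$, $B=V\cup\{x\}$. Again $|B|$ is even, so
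$$0<\Delta(A,B)-G'[A\cup B]=\frac{-G'(x)}{\prod_{a\in A}(x-a)\prod_{v\in V}(x-v)}.$$
In the same way, $K-G$ is positive on $[x_{k-1},\infty)$ except at the upper nodes.

These two conclusions give
$$f(x_{k-1})=G(x_{k-1})<K=G(x_k)<f(x_k).$$
Finally, $G\le f<K$ on $(-\infty,x_{k-1}]$, and $G\le K<f$ on $[x_k,\infty)$. ∎

For $n\ge2$ nodes in place of $n+1$, apply the lemma with $n-1$ and $x^{2n-2}$ in place of $n$ and $\psi$. This gives a unique pair $(G,K)$, with $G$ a polynomial of degree at most $2n-2$, satisfying the same tangency conditions and the same inequalities for $G$ and $K$. In this case we write $R=G$ and $\lambda=0$.

**Lemma 3.2.** *Let $Y$ take exactly $n+1$ or exactly $n$ values, split into nonempty lower and upper groups, and let $K,\lambda$ be as above. Let $p$ be the probability of the lower group, and put $\Lambda:=\mathsf Ef(Y)\,\mathrm I\{Y\text{ is lower}\}$. Suppose that $X$ has the same first $2n-1$ moments as $Y$ and that $\mathsf E\psi(X)<\infty$. Then, for every event $A$,*
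$$\mathsf Ef(X)\mathrm I_A-\Lambda\ge K\big(\mathsf P(A)-p\big)+\lambda\big(\mathsf E\psi(Y)-\mathsf E\psi(X)\big).\tag{3.3}$$
*The inequality is strict unless $X$ has the law of $Y$ and $\mathsf P(A)=p$.*

*Proof.* We have $f(X)\mathrm I_A+K\mathrm I_{A^c}\ge G(X)$. Since $\mathsf ER(X)=\mathsf ER(Y)$,
$$\mathsf EG(X)=\Lambda+K(1-p)+\lambda\big(\mathsf E\psi(Y)-\mathsf E\psi(X)\big).$$
This gives (3.3). Equality forces $X$ almost surely to be a lower value on $A$ and an upper value off $A$. A law on these at most $n+1$ points is determined by its first $n$ moments, which proves the last claim. ∎

**Proof of Proposition 2.1.**

(I) Let $s'>s$. Formula (3.1) with $g(x)=1/(z-x)$ gives
$$\mathsf E\frac1{z-Y_{s',t}}-\mathsf E\frac1{z-Y_{s,t}}=\frac{h(s'-s)(z-t)}{q_{s,t}(z)\,q_{s',t}(z)}.$$
By (d), $z-t$ is a convex combination of $z-x_0$ and $z-x_n$, where $x_0$ and $x_n$ are the extreme zeros of $q_{s,t}$. So the right-hand side is a positive combination of the reciprocals of two monic polynomials, each with $2n+1$ real zeros that are not all equal.

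By uniqueness of partial fractions, the functional $g\mapsto\mathsf Eg(Y_{s',t})-\mathsf Eg(Y_{s,t})$ is the same combination of the two corresponding divided differences. By (a), $\mathsf E\psi(Y_{s,t})$ increases strictly in $s$. It is also jointly continuous in $(s,t)$.

As $s\downarrow0$, the nodes stay bounded and $\mathsf E\pi_n(Y_{s,t})^2\to0$. So $Y_{s,t}\to Z$ in law and $\mathsf E\psi(Y_{s,t})\to\beta_0$.

As $s\to\infty$, the sum $\sum x_j$ is constant, $\sum x_j^2=2s+\text{const}$, and $x_1,\dots,x_{n-1}$ stay bounded. Hence $x_0\to-\infty$ and $x_n\to\infty$. If $\mathsf E\psi(Y_{s,t})\le\beta$ held for all $s$, a weak limit point would be a law in $\mathcal X$ with fewer than $n$ atoms, contrary to (c). Thus $s(t)$ exists, is unique, and is continuous in $t$.

(II) As $t\to\infty$, we have $x_n>t\to\infty$. Every weak limit point of $Y_t$ then has at most $n$ atoms, so $Y_t\to Z$ by (c). Consequently $x_{j-1}\to\xi_j$ and $w_{j-1}\to\mathsf P(Z=\xi_j)$ for $1\le j\le n$. Likewise, as $t\to-\infty$, we have $x_0\to-\infty$, $x_j\to\xi_j$ and $w_j\to\mathsf P(Z=\xi_j)$.

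The continuous function $t\mapsto w_0+\dots+w_{k-1}$ therefore has limits $\Gamma_{k-1}$ at $-\infty$ and $\Gamma_k$ at $\infty$. Suppose that it has the same value at $t$ and $t'$. Apply (3.3) to $Y_t$ and $Y_{t'}$ in both orders, with $A$ the event that $X$ takes one of its $k$ smallest values. Both inequalities must be equalities. So the two laws coincide, and $t=t'$ by (d).

The function is thus an increasing homeomorphism of $\mathbb R$ onto $(\Gamma_{k-1},\Gamma_k)$. The assertions about $v_p$ follow from the limits of the nodes.

(III) Unique solvability follows from Lemma 3.1 and the remark after it. Put $\Lambda_c(p):=\mathsf Ee^{cX_p}\mathrm I\{X_p\le u_p\}$. For $X\in\mathcal X$ and any event $A$, (3.3) yields
$$\mathsf Ee^{cX}\mathrm I_A-\Lambda_c(p)\ge K_c(p)\big(\mathsf P(A)-p\big),\tag{3.4}$$
strictly unless $X$ has the law of $X_p$ and $\mathsf P(A)=p$. In particular,
$$\Lambda_c(p')-\Lambda_c(p)>K_c(p)(p'-p)\quad\text{for }p'\ne p.$$
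Exchanging $p$ and $p'$ and adding shows that $K_c$ is strictly increasing. By Cramer's rule, it is continuous on each interval $(\Gamma_{k-1},\Gamma_k)$.

Now let $p$ tend to $\Gamma_k$ from one side, where $0\le k\le n$. Suppose that the monotone limit $K^*$ of $K_c(p)$ is finite; this is automatic if $k<n$. By the proof of (II), one node $x^*$ escapes to $\pm\infty$ and the others tend to $\xi_1,\dots,\xi_n$. Of these others, exactly the first $k$ are lower.

Since $G\le K$ on $\mathbb R$ and $G>0$ at the nodes,
$$\lambda(\beta-\beta_0)=\mathsf EG(Z)-\mathsf EG(X_p)\le K.$$
So $\lambda$ is bounded. Then $R=G+\lambda\psi$ has bounded values and first derivatives at the $n$ convergent nodes, and Hermite interpolation shows that its coefficients are bounded. Hence
$$\lambda\psi(x^*)\le R(x^*)=O(|x^*|^{2n-1}),$$
and (c) forces $\lambda\to0$.

Along a subsequence, $G$ therefore tends to a polynomial $R^*\le\min(f,K^*)$. This polynomial is tangent to $f$ at $\xi_1,\dots,\xi_k$ and to the constant $K^*$ at the other $\xi_i$. Being bounded above, it has degree at most $2n-2$. There are three cases.

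- If $1\le k<n$, uniqueness gives $K^*=K_c(\Gamma_k)$.
- If $k=0$, then $R^*-K^*$ has $n$ double zeros. So $K^*\equiv R^*\le f$, and $K^*=0$.
- If $k=n$, then $0=R^*[\xi_1,\xi_1,\dots,\xi_n,\xi_n]=f[\xi_1,\xi_1,\dots,\xi_n,\xi_n]>0$. This contradiction shows that $K_c(p)\to\infty$ as $p\uparrow1$. ∎

**Proof of Theorem 2.2 and of (2.3), (2.4).** By Lemma 3.1 and (2.2), $u_p<y<v_p$. Hence $L_{c,y}=\Lambda_c(p)+e^{cy}(1-p)$. Inequality (3.4) with $A=\{X<y\}$ now gives the bound and its equality case. The bound is attained because $X_p\in\mathcal X$.

If $n=1$, $m_1=0$ and $\psi'(0)\ge0$, then $G'(x_1)=0$ shows that $R$ has slope $\lambda\psi'(x_1)$. This is positive because $x_1>0$. So $\mathsf EX>0$ only adds a positive term to $\mathsf EG(X)$ in the proof of Lemma 3.2.

If $\psi(x)=x^{2n}$, then (3.1) gives $s(t)=(\beta-\beta_0)/h$. Also, $(G-K)\rho$ is a polynomial of degree at most $2k-2$, where $k$ is the number of lower values. Hence $((f-K)\rho)[S]=((G-K)\rho)[S]=0$, which is (2.3).

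For $n=1$ and nodes $-a,b$, we have $G'(x)=\lambda(\psi'(b)-\psi'(x))$ and $G'(-a)=ce^{-ca}$. Integration gives (2.4), with
$$D(a,b)=\int_{-a}^b\frac{\psi'(b)-\psi'(x)}{\psi'(b)-\psi'(-a)}\,dx<a+b.\tag{3.5}$$
∎

**Proof of Theorem 2.3.** Write $W=W_y(X)$.

(I) By rescaling, let $y=1$. We may assume that $\mathsf E\varphi(X)<\infty$. Put $V=\max(1,X)$ and $z=\mathsf EV\ge1$, and note that $VW=X$. Jensen's inequality under the probability measure with density $V/z$ gives
$$\ln\mathsf Ee^{cW}\ge\mathsf E\,\frac Vz\Big(cW-\ln\frac Vz\Big)=\frac{c\,\mathsf EX-\mathsf E\varphi(X)+\varphi(z)}z\ge-\mathsf E\varphi(X).$$
For sharpness, fix $b>1$ and take $c=\ln b$ and $X=X_{a,b}$. As $a\downarrow0$,
$$\ln\mathsf Ee^{cW}\sim-a\varphi(b)/b,\qquad\mathsf P(X=b)\sim a/b.$$
So $\varphi(b)$ cannot be lowered.

(II) If the lower limit is positive, then $\varphi(x/y)\le C\psi(x)+C'$ for some constants $C,C'>0$ and all $x$. Part (I) then gives $L_y>0$.

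Otherwise $n=1$ by (c), and $\varepsilon:=\psi(b)/(b\ln b)\to0$ along some sequence $b\to\infty$. Put
$$a:=\frac1{\sqrt\varepsilon\,\ln b}=\frac{\sqrt\varepsilon\,b}{\psi(b)}\to0.$$
Then $\mathsf E\psi(X_{a,b})\to\psi(0)<\beta$, so $X_{a,b}\in\mathcal X$ eventually. With $c=(\ln b)/y$,
$$\mathsf Ee^{cW_y(X_{a,b})}\le a+e^{-1/(y\sqrt\varepsilon)}\to0.$$
Thus $L_y=0$.

Suppose now that $\psi(x)/(x\ln x)\to\infty$. Put $B=(e^{cy}-1)/c$. Then $e^{cW}\ge1+c\min(X,B)$, so for large $c$
$$\mathsf Ee^{cW}\ge1-\frac c{\ln B}\,\mathsf E\,X\ln X\,\mathrm I\{X>B\}.$$
As $c\to\infty$, we have $c/\ln B\to1/y$, and the last expectation tends to $0$ uniformly over $\mathcal X$. Also, $\mathsf Ee^{cW}\ge1-c\,\mathsf E|X|$. Hence $\liminf L_{c,y}\ge1$ both as $c\to\infty$ and as $c\downarrow0$.

On the other hand, $L_y<1$, because $\mathsf EW_y(Y_t)<0$ for $t>y$. The function $c\mapsto L_{c,y}$ is continuous, since $|w|e^{cw}$ is bounded over $w\le y$, locally uniformly in $c>0$. So its infimum is attained. A minimizing $c$ also minimizes $c'\mapsto\mathsf Ee^{c'W_y(X_p)}$ with $p=p_{c,y}$ held fixed. Differentiation gives the stated equation.

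(III) By (II), a minimizing $c$ exists. Its extremal law is that of some $X_{a,b}$ with $b>1$. The equation in (II) reads $e^{c(1+a)}=b$. Combined with (2.2) and (2.4), it gives (2.5) and the formulas for $c$ and $L_1$. It remains to show that (2.5) has at most one solution.

Put $\ell(b)=(b-1)/\ln b$ and $H(a,b)=(1+a)\ell(b)-D(a,b)$. The logarithmic mean inequality gives $\ell>\sqrt b$ for $b>1$. Hence
$$\ell-b\ell'=\frac{\ell(\ell-1)}{b-1}>\frac{\sqrt b}{\sqrt b+1}.$$
Also,
$$\partial_aD=1-\frac{(r-1)a^{r-2}D}{a^{r-1}+b^{r-1}}<1,$$
so $\partial_aH>0$.

At a zero of $H$, (3.5) gives $(1+a)\sqrt b<a+b$, that is, $a<\sqrt b$. By homogeneity, $b\,\partial_bD=D-a\,\partial_aD$. So at such a zero
$$b\,\partial_bH<a-(1+a)(\ell-b\ell')<\frac{a-\sqrt b}{\sqrt b+1}<0.$$
Thus $H(a,\cdot)$ is negative to the right of any of its zeros.

Let $(a,b)$ and $(a',b')$ solve (2.5), with $b\le b'$. Then $H(a,b')\le0=H(a',b')$, so $a\le a'$. But $\mathsf E|X_{a,b}|^r$ is the height at $0$ of the chord of $|x|^r$ over $[-a,b]$, and it increases strictly in both $a$ and $b$. Hence the two solutions coincide. ∎

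**Proof of Proposition 2.4.** Put $\delta:=\sup_{X\in\mathcal X}\mathsf E(X-y)_+$. We first show that
$$\delta\sim C_r(\beta-\beta_0)y^{1-r}\quad\text{as }y\to\infty.\tag{3.6}$$
For $x>y$ we have $x-y\le C_ry^{1-r}x^r$, with equality at $x=ry/(r-1)$. Let $H\le|x|^r$ be the polynomial from (b). By (c), uniformly over $\mathcal X$,
$$\mathsf E|X|^r\mathrm I\{X\le y\}\ge\mathsf EH(X)\mathrm I\{X\le y\}=\beta_0-o(1).$$
This gives the upper estimate in (3.6).

For the lower estimate, choose $t=t(y)\to\infty$ so that the largest value $x_n$ of $Y_t$ equals $ry/(r-1)$. By the limits found in the proof of Proposition 2.1(II), $w_nx_n^r\to\beta-\beta_0$. This proves (3.6), and it shows that $\mathsf E(Y_t-y)_+\sim\delta$.

Next, with $W=W_y(X)$,
$$\mathsf Ee^{cW}=1-c\,\mathsf E(X-y)_++\mathsf E(e^{cW}-1-cW).$$
The last term is at most $e^{cy}c^2m_2/2$. Take $X=Y_{t(y)}$ and $c=\delta/m_2$, so that $cy\to0$. This gives
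$$L_y\le1-(1+o(1))\,\delta^2/(2m_2).$$

For the reverse estimate, fix $\varepsilon\in(0,1)$. By (c), there is $M$ with $\mathsf EX^2\mathrm I\{|X|\le M\}\ge(1-\varepsilon)m_2$ on $\mathcal X$. For $y\ge M$ and $c\le c_0:=\varepsilon/M$,
$$\mathsf Ee^{cW}\ge1-c\delta+\tfrac12(1-\varepsilon)^2m_2c^2\ge1-\frac{\delta^2}{2(1-\varepsilon)^2m_2}.$$
For large $y$, the middle expression exceeds $1$ at $c=c_0$. Convexity in $c$ then gives $\mathsf Ee^{cW}>1$ for all $c\ge c_0$. Hence $1-L_y\sim\delta^2/(2m_2)$, which is the first assertion.

For the second, note that $\mathsf Ee^{cW}\ge\mathsf P(X\ge0)$. For fixed $X$, the left-hand side tends to the right-hand side if we let $y\downarrow0$ and then $c\to\infty$. This identifies the limit. It is positive because $\mathsf P(X>0)$ is positive and weakly lower semicontinuous on the compact set of laws in $\mathcal X$. ∎

**Proof of Theorem 2.5.** Consider the conditional laws of $X$ given $X<y$ and given $X\ge y$, omitting a null event. Replace each one that has more than $n$ support points by its $n$-point Gauss quadrature. The nodes are weighted means of the law being replaced, so they stay on the same side of $y$. This step preserves the first $2n-1$ moments. By (b), it increases neither $\mathsf Eg(X)$ for $2n$-convex $g$ nor any $\mathsf Ee^{cW_y(X)}$.

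We may thus assume that $X$ has at most $n$ values on each side of $y$. If it has at most $n+1$ values in all, take $Y=X$. Otherwise $p:=\mathsf P(X<y)\in(0,1)$, and the moments of $X$ satisfy the standing assumption of Section 2.

For $s>0$, let $X_p^s$ and $\Lambda_c^s$ denote $X_p$ and $\Lambda_c(p)$ for the data $\psi=\pi_n^2$, $\beta=sh$. Put $M_c:=\mathsf Ee^{cX}\mathrm I\{X<y\}$ and
$$\mathcal S:=\{s>0:\Lambda_c^s\le M_c\text{ for all }c>0\}.$$
By (3.4), $\mathcal S$ contains $\mathsf E\pi_n(X)^2/h$. For $s\in\mathcal S$ and all $c>0$,
$$\mathsf Ee^{cW_y(X_p^s)}\le\Lambda_c^s+(1-p)e^{cy}\le\mathsf Ee^{cW_y(X)}.\tag{3.7}$$
Let $s_*:=\inf\mathcal S$.

*Case $s_*=0$.* As $s\downarrow0$, we have $\mathsf E\pi_n(X_p^s)^2\le sh\to0$, so $X_p^s\to Z$ in law by (c). By (3.7) and (b), $Y=Z$ has all the required properties.

*Case $s_*>0$.* Then $p$ is none of the $\Gamma_k$, since otherwise $X_p^s=Z$ for all $s$. So $X_p^s=Y_{s,t_s}$, where $t_s$ solves $w_0+\dots+w_{k-1}=p$ for a fixed $k$. The left-hand side is continuous in $(s,t)$ and strictly increasing in $t$. Hence $t_s$ is continuous in $s$, and $s_*\in\mathcal S$. Put $Y:=X_p^{s_*}$, which satisfies (3.7).

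Let $g$ be admissible and $0<s<s_*$. Choose $c$ with $\Lambda_c^s>M_c$. Apply Lemma 3.2 to $X_p^s$ and $X$, with $g$ in place of $\psi$ and $A=\{X<y\}$. This gives
$$0>M_c-\Lambda_c^s\ge\lambda\big(\mathsf Eg(X_p^s)-\mathsf Eg(X)\big),\qquad\lambda>0.$$
So $\mathsf Eg(X_p^s)<\mathsf Eg(X)$, and letting $s\uparrow s_*$ gives $\mathsf Eg(Y)\le\mathsf Eg(X)$. Every $2n$-convex function is a pointwise limit of admissible ones: mollify it and add $\varepsilon x^{2n}$. Since $X$ and $Y$ take finitely many values, the inequality extends to all $2n$-convex $g$.

To see that $n+1$ is optimal, take any class $\mathcal X$, any $X=X_p$ with $n+1$ values, and $y=\ln K_1(p)$. A r.v. $Y$ with the stated properties belongs to $\mathcal X$. By Theorem 2.2 with $c=1$, it has the law of $X$. ∎

**Proof of Theorem 2.6.** If $p_1=p_0$, then $u_{p_1}<0$ by Lemma 3.1. If $p_1>p_0$, then $v_{p_1}=y$. In both cases $u_{p_1}<y\le v_{p_1}$, so
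$$\mathsf Ee^{cT_y(X_{p_1})}=\Lambda_c(p_1)+1-p_1.$$
With $A=\{X<y\}$, inequality (3.4) becomes
$$\mathsf Ee^{cT_y(X)}-\mathsf Ee^{cT_y(X_{p_1})}\ge\big(K_c(p_1)-1\big)\big(\mathsf P(A)-p_1\big),$$
and it is strict unless $X$ has the law of $X_{p_1}$. If $p_1=p_0$, the right-hand side is $0$. If $p_1>p_0$, then $K_c(p_1)>1$, and it suffices to show that $\mathsf P(A)\ge p_1$.

Suppose not, and choose $p$ with $\max(p_0,\mathsf P(A))<p<p_1$. Then $v_p<y$. Enlarging the probability space if necessary, take an event $B\subseteq A^c$ of probability $1-p$. Apply Lemma 3.2 to $-X_p$, $-X$ and $B$, with the admissible function $\psi(-x)$. For every $c'>0$ it gives
$$e^{-c'y}\ge\mathsf Ee^{-c'X}\mathrm I_B\ge\mathsf Ee^{-c'X_p}\mathrm I\{X_p\ge v_p\}\ge\mathsf P(X_p=v_p)\,e^{-c'v_p}.$$
Since $v_p<y$, this is false for large $c'$. ∎
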